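# The Adaptive Inertial Method on Generic Two-Scale Quadratics: $\kappa^{2/3}$ Iterations with Inertia, $\kappa^{1/2}$ without

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the published pseudocode of the Adaptive Inertial Method (AIM), which combines Hessian-gradient inertia with a self-adaptive step size. We consider two-scale quadratics, which have one large eigenvalue and all others within a fixed factor of the smallest. Fix almost any value of the large eigenvalue and of its share of the initial gradient. As the condition number $\kappa$ grows, AIM then needs $\Theta(\kappa^{2/3})$ iterations per digit of accuracy, while the same code without inertia needs only $\Theta(\kappa^{1/2})$. We determine both leading constants. The acceleration comes from an exact resonance between two constants of the step size rule: if the backtracking divisor $1.5$ is changed slightly, order $\kappa$ iterations per digit are needed on an open set of planar problems. With the published constants, the same lower bound holds on an open set of quadratics with an intermediate eigenvalue, in every dimension $n\ge3$.

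## 1. Introduction

We study the quadratic problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)=\tfrac12\mathbf x^\top \mathrm H\mathbf x+(\mathbf g^0)^\top\mathbf x,\qquad \mathbf x^0=\mathbf 0,\tag{1.1}$$

where $\mathrm H$ is positive definite, with extreme eigenvalues $\ell\le L$ and condition number $\kappa=L/\ell$.

The Adaptive Inertial Method of Long, He, Ye and Zhang [1] corrects each gradient step along an inertial term $\mathbf m^k$:

$$\mathbf x^{k+1}=\mathbf x^k-\beta_k\mathbf d^k,\qquad \mathbf d^k=\mathbf g^k-\mu\frac{(\mathbf m^k)^\top\mathbf g^k}{\|\mathbf m^k\|^2}\mathbf m^k,\qquad \mathbf g^k=\nabla f(\mathbf x^k).\tag{1.2}$$

The version that performs best in their experiments is specified in [1, Appendix A]. It has two ingredients:

- **Hessian-gradient inertia:** $\mathbf m^k=\mathrm H\mathbf g^k$, with weight $\mu=0.75$.
- **Self-adaptive step size:** a rejected trial step is capped and divided by $1.5$. After a step that was too short, the next trial is twice the estimated exact step.

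The authors state an $O(1/k)$ bound for constant step sizes. They observe that this version keeps pace with a method to which they attribute an $O(1/k^2)$ rate, and they ask for tighter rates for specific inertial terms. This leaves two questions. How fast is the published algorithm from a typical starting point, and which ingredient makes it fast?

### Contributions

We prove the following, in exact arithmetic.

1. **Exact rate with inertia:** Suppose that all eigenvalues other than $L$ lie in $[\ell,K\ell]$, with $K$ fixed. Fix almost any $L$ and almost any ratio between the top component of $\mathbf g^0$ and the rest. For $0<\mu<1$, the long-run decrease of $\log\|\mathbf g^k\|$ per iteration is
$$\frac{1+o(1)}{3(1-\mu)}\Big(\frac{\sqrt3-1}{\mu}\Big)^{1/3}\kappa^{-2/3}\qquad(\kappa\to\infty).$$
Bounds of the same order hold for every $k$ (Theorem 2.6).

2. **Exact rate without inertia:** Under the same assumptions, $\mu=0$ gives $(\sqrt2/3+o(1))\kappa^{-1/2}$. On this class, every fixed positive weight therefore costs a factor of order $\kappa^{1/6}$.

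3. **Source of the acceleration:** The constants $1.5$ and $2$ are in exact resonance. Any other divisor close to $1.5$ forces order $\kappa$ iterations per digit on an open set of planar problems (Theorem 3.1).

4. **Lower bound in dimension three and above:** With the published constants, one intermediate eigenvalue forces order $\kappa$ iterations per digit on an open set (Theorem 3.3). In particular, no uniform $o(1/k)$ bound holds on quadratics, even if a null set of problems is excluded.

### Related works

The step size rule is attributed in [1] to He and Liao [2]. We know of no earlier analysis of its dependence on $\kappa$ from generic starting points. The study of gradient methods through the normalized gradient, which we use throughout, goes back to Akaike [3] and Forsythe [4]. Raydan and Svaiter [5], van den Doel and Ascher [6] and Kalousek [7] studied speed-ups from relaxed, chaotic and random steps. The mechanism found here is a regular pattern of three steps.

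For two distinct eigenvalues, superlinear convergence from almost every start is known for the Barzilai–Borwein method [8, 9] and for cyclic steepest descent [10]. The Barzilai–Borwein method can also be as slow as steepest descent [11, 12], but those examples start on a null set. The closest precedent for our open-set lower bounds is due to Li, Jiang and Hong [13]. They use a computer-certified attracting cycle to rule out superlinear convergence of that method near one well-conditioned spectrum. We also obtain open sets from attracting behavior of the normalized dynamics. Our bounds have the sharp order in $\kappa$ and need no computer assistance.

### Organization

Section 2 reduces the algorithm to a recursion for the normalized gradient and proves the exact rates. Section 3 gives the two lower bounds of order $\kappa$. Section 4 concludes.

### Notations

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf x^*$ solves (1.1). We write $\sigma=1-\mu$. The orthogonal projector onto the eigenspace of $L$ is $\mathrm P$, and $\bar{\mathbf g}=(\mathrm I-\mathrm P)\mathbf g$. Components $g_i$ refer to an orthonormal eigenbasis of $\mathrm H$. The symbol $O(q^j)$ means $O(|q|^j)$.

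## 2. Adaptive Inertial Method on Quadratics

On problem (1.1), the pseudocode takes the following form, with $\theta=2/3$ and $\mu=3/4$. We allow any $\mu\in[0,1)$.

> Start with the trial step $\hat\beta_0=1$. At iteration $k$, form $\mathbf d^k$ by (1.2) with $\mathbf m^k=\mathrm H\mathbf g^k$, and let $\beta_k^\star=(\mathbf g^k)^\top\mathbf d^k/(\mathbf d^k)^\top\mathrm H\mathbf d^k$. Take the step
> $$\beta_k=\begin{cases}\hat\beta_k,&\hat\beta_k\le0.9\beta_k^\star,\\ \theta\min\{\hat\beta_k,\beta_k^\star\},&\text{otherwise},\end{cases}\tag{2.1a}$$
> and set
> $$\hat\beta_{k+1}=\begin{cases}2\beta_k^\star,&\beta_k<\beta_k^\star/2,\\ \beta_k,&\text{otherwise}.\end{cases}\tag{2.1b}$$

An iteration is a *rejection* if it uses the second case of (2.1a). It is a *reset* if $\hat\beta_k>\beta_k^\star$, and an *expansion* if it uses the first case of (2.1b).

**Remark 2.1.** On a quadratic, the finite difference used in [1] equals $\mathrm H\mathbf g^k$. The ratio $r_k$ tested there is the current trial step divided by $\beta_k^\star$, so one reduction always suffices. This gives (2.1). We set the two absolute tolerances of the pseudocode to zero. Over any finite horizon, they can also be made inactive by scaling up $\mathbf g^0$, which does not change the step sizes.

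**Remark 2.2.** Order $\kappa$ iterations per digit always suffice if $L\ge1$ and $0<\theta\le0.9$. Indeed, $\|\mathbf d^k\|^2\le(\mathbf g^k)^\top\mathbf d^k$ gives $\beta_k^\star\ge1/L$, so $\beta_k\ge0.9\theta/L$ by induction. Since $\beta_k\le\beta_k^\star$ and $(\mathbf g^k)^\top\mathbf d^k\ge\sigma\|\mathbf g^k\|^2$,
$$f(\mathbf x^k)-f(\mathbf x^{k+1})\ge\tfrac12\sigma\beta_k\|\mathbf g^k\|^2\ge\frac{0.9\theta\sigma}{\kappa}\big[f(\mathbf x^k)-f(\mathbf x^*)\big].$$

We next remove the scale of the gradient. Let $a_iL$ be the eigenvalues other than $L$, and let $\bar a=\max a_i$. Write $\langle\cdot\rangle$ for the average over the $a_i$ with weights $g_i^2/\|\bar{\mathbf g}\|^2$. Define

$$T=\frac{\sigma\|\mathrm P\mathbf g\|^2}{\|\bar{\mathbf g}\|^2},\qquad \alpha=\langle a\rangle,\qquad (b,\hat b,E)=\sigma L\,(\beta,\hat\beta,\beta^\star).$$

We have $\mathbf d=\mathbf g-(c/L)\mathrm H\mathbf g$ with $c=\mu(T+\sigma\alpha)/(T+\sigma\langle a^2\rangle)\ge0$. Putting $w=(1-c)/\sigma$ and substituting gives

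$$w=1-\mu\frac{\alpha-\langle a^2\rangle}{T+\sigma\langle a^2\rangle},\qquad E=\frac{1-c\alpha+Tw}{Tw^2+\sigma^{-1}\langle a(1-ca)^2\rangle}.\tag{2.2}$$

One iteration acts on the top component and on the remaining components by

$$\mathrm P\mathbf g^+=(1-bw)\mathrm P\mathbf g,\qquad g_i^+=\big[1-\sigma^{-1}b\,a_i(1-ca_i)\big]g_i.\tag{2.3}$$

### 2.1. Theoretical Insight for the Step Size Rule

As $\bar a\to0$, equations (2.2)–(2.3) tend to the *flat model*

$$E=1+1/T,\qquad T^+=(1-b)^2T.\tag{2.4}$$

The convergence is uniform in the dimension, in the weights, and for $T,b$ in compact subsets of $(0,\infty)$.

A *cycle* consists of three iterations followed by a new reset. They are a reset with step $b$, an expansion with the same step $b$, and an accepted long step $B$. In the flat model, a cycle starting from $T_0$ has $b=\theta(1+1/T_0)$ and

$$T_1=\frac{((1-\theta)T_0-\theta)^2}{T_0},\qquad T_2=\frac{T_1^2}{T_0},\qquad B=2+\frac2{T_1},\qquad T_3=\frac{(2+T_1)^2}{T_0}.\tag{2.5}$$

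The long step has a pole at $T_0=\theta/(1-\theta)$. Near this pole, the map $T_0\mapsto T_3$ is close to $T_0\mapsto4/T_0$, whose fixed point is $2$. The pole and the fixed point coincide exactly when $\theta=2/3$, the published value. This is the resonance.

We take $\theta=2/3$ for the rest of this section. At a reset, write $T=2e^{3q}$. Then $T_1=\frac89\sinh^2(3q/2)$, and (2.5) becomes

$$q'=-q+h(q),\qquad h(q)=\tfrac23\log\Big(1+\tfrac49\sinh^2\tfrac{3q}2\Big).\tag{2.6}$$

We will show that $q\to0$, so that the long step $B\approx q^{-2}$ grows. The rate of AIM is determined by the point at which the small eigenvalues stop this growth.

### 2.2. Convergence Results

A *flat orbit* is a sequence that obeys (2.1) and (2.4), with either case of (2.1) allowed when a comparison is an equality. Put $z=1/T$. Call $(z_0,\hat b_0)$ *regular* if no flat orbit starting there has a step $b_k\in\{1,2\}$.

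Almost every pair is regular. To see this, fix a finite sequence of cases, including the choices in the minimum. Then $b_k$ is a rational function of $(z_0,\hat b_0)$. It is defined and equals zero at $(-1,0)$, because all $E_j$ and $b_j$ vanish there. Hence it is not identically $1$ or $2$, and the irregular pairs lie in a countable union of algebraic curves.

**Lemma 2.3.** *Every flat orbit starting from a regular pair eventually consists of cycles. At their resets, $q\ne0$ and $q\to0$.*

*Proof.* **Step 1: there is a rejection with $2/3<b<2$.** A step $b<2$ increases $z$ geometrically for as long as it is repeated, and it is accepted again until an expansion occurs. Thus some trial step exceeds $2$.

From then on, until the next rejection, the steps are nondecreasing and $z$ decreases geometrically. A rejection therefore occurs with a trial above $2$, and it gives $b>2/3$.

Every rejection satisfies $0.6E\le b\le\frac23E$. If $b>2$, the ratio $b/E$ then increases, so there is no expansion before the next rejection. That rejection has trial $b>2$ and a step of at most $\frac23b$. Repeating this argument proves the claim.

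**Step 2: there is a reset with $z\in I=[1/20,10/7]$.** At a rejection with $2/3<b<2$, put
$$s=\tfrac32b-1\in(0,2),\qquad \rho=(1-b)^{-2}=\frac9{(1-2s)^2}>1.$$
Here $z\ge s$, with equality at a reset. The step $b$ is repeated until the first expansion, which occurs at some $z_*\ge\max\{\rho s,2b-1\}$.

The next iteration has $z=\rho z_*$ and trial $2(1+z_*)>8/3$. The ratio $\hat b/E$ there, and the following value of $z$ if the trial is accepted, are
$$r=\frac{2(1+z_*)}{1+\rho z_*},\qquad z'=\frac{\rho z_*}{(1+2z_*)^2}.$$
After acceptance, the next trial also exceeds $8/3$. So the next iteration is a reset if $z'\le10/7$.

The ratio $r$ decreases in both $\rho$ and $z_*$. The function $t/(1+2t)^2$ increases up to $t=1/2$ and then decreases. Thus, if $\rho s\ge1/2$,
$$z'\le G(s):=\frac{\rho^2s}{(1+2\rho s)^2}=\frac{81s}{(1+14s+4s^2)^2}<\frac{10}7.$$
The last inequality follows from $(1+14s+4s^2)^2\ge(\frac{63}{64}+\frac{29}2s)^2>57s$. There are three cases.

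- **$s<1/20$.** Then $9<\rho<100/9$ and $1/3<z_*\le\rho(2b-1)<40/9$. Hence $r<2/3$ and $0.4<z'<25/18$, so $z'\in I$.
- **$s\in I$.** Then $\rho s\ge5/9$. If $s<1/2$, again $r<2/3$. If $s>1/2$, then $\rho>2.6$ and $z_*>3.7$, so $r<0.9$. The trial is accepted, and $z'<10/7$.
- **$s>10/7$.** Then $z_*\ge\rho s>2$, so acceptance gives $z'<10/7$. Suppose instead that the trial is rejected, at $t=\rho z_*\ge(2b-1)/(b-1)^2>3$. If $2(1+z_*)\ge1+t$, the step is $\frac23(1+t)$ and the next value of $z$ is $9t/(2t-1)^2<27/25$. Otherwise $t>5$, the step is at least $0.6(1+t)$, and the next value is at most $25t/(3t-2)^2<1$. In both situations the step exceeds $8/3$, so a reset follows.

We always reach a reset with $z\le10/7$. Applying the first case once more if necessary gives a reset with $z\in I$.

**Step 3: convergence.** At a reset with $z=s\in I$, we have
$$\frac b{1+\rho s}=\frac{2(1-2s)^2}{3(1+4s)}<\frac12.$$
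The next iteration is therefore an expansion. By Step 2, the orbit performs a cycle and returns at $G(s)$. The function $G$ is unimodal, with $G(1/20)>1$ and $G(10/7)>1/8$. Hence $G(I)\subset I$, and the cycles continue forever. Regularity excludes $q=0$.

On $I$ we have $\sinh(3|q|/2)<9/4$. Using $\sinh v<e^v-1$ for $v>0$, we get $0<h(q)<|q|$ for $q\neq0$. So the signs in (2.6) alternate. If $q>0$, then $-q<q'<0$ and
$$0<q''=q-h(q)+h(q')<q.$$
The positive terms decrease to a fixed point of the second iterate, which must be $0$. ∎

We now return to the exact equations. Primes denote values at the following resets.

**Lemma 2.4.** *Let $\Lambda>0$. Consider a reset with $T=2e^{3q}$ and $q\neq0$, and assume one of the following:*

- *(A) $\mu>0$, $\bar a\le\Lambda q^2$ and $\alpha\le\Lambda q^6$;*
- *(B) $\mu=0$ and $\bar a\le\Lambda q^4$.*

*If $|q|$ is small enough, a cycle follows, and all its comparisons are strict. During this cycle, $T\le3$, $c=\mu+O(q^2)$, $b=1+O(q)$ and $B=q^{-2}+O(1)$. Moreover, $\alpha'/\alpha=1+O(\bar a/q^2)$ and $q'=-q(1-\xi)$, where*

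$$\begin{aligned}\text{(A)}\quad&\xi=\tfrac23(1-Y)q-\tfrac43Yq^2+O(q^3),&&Y=\mu\alpha/(2q^6),\\ \text{(B)}\quad&\xi=\tfrac23(1+X)q+O(q^3),&&X=\alpha/(2q^4).\end{aligned}\tag{2.7}$$

*The threshold on $|q|$ and all constants depend only on $\mu$ and $\Lambda$.*

*Proof.* Index the three iterations by $0,1,2$. Put $p=(1-e^{-3q})/3$, so that
$$T_0p^2=2q^2\big(1+\tfrac34q^2+O(q^4)\big),\qquad T_0p^4=2q^4\big(1-3q+O(q^2)\big).$$
We use one consequence of (2.3) repeatedly. If $c$ and $b\bar a$ are bounded and $b\alpha$ is small, a step $b$ multiplies $\|\bar{\mathbf g}\|^2$ by $1+O(b\alpha)$ and multiplies $\alpha$ by $1+O(b\bar a)$.

*Case (A).* At iteration 0, (2.2) gives $w_0=1+O(q^6)$ and $b=1-p+O(q^6)$. Hence $T_1=T_0p^2(1+O(q^5))$.

At iteration 1,
$$w_1=1-Yq^4+O(q^6),\qquad E_1=(1+1/T_1)(1+O(q^4)).$$
The step $b$ is accepted, and this iteration is an expansion. The next trial is
$$B=2E_1=q^{-2}+\tfrac54+O(q^2).\tag{2.8}$$
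Since $1-bw_1=p(1+Yq^3+O(q^4))$, we obtain
$$T_2=\frac{T_1^2}{T_0}\big(1+Yq^3+O(q^4)\big)^2=2q^4\big(1-3q+O(q^2)\big).$$

At iteration 2,
$$w_2=1-Yq^2-3Yq^3+O(q^4),\qquad E_2=\frac{1+O(q)}{2q^4}.$$
Thus $B$ is accepted and the trial expands again. Furthermore,
$$Bw_2-1=\frac2{T_1}\big[1+(1-Y)q^2-3Yq^3+O(q^4)\big].$$
The long step multiplies $\|\bar{\mathbf g}\|^2$ by $1+O(q^4)$, so
$$T_3=\frac4{T_0}\big[1+(1-Y)q^2-2Yq^3+O(q^4)\big]^2.$$
The trial $2E_2$ exceeds $E_3=\frac32+O(q)$, so a reset follows. Taking logarithms gives (2.7).

*Case (B).* Now $w=1$, $c=0$ and $E=(1+T)/(T+\alpha)$. Both short steps multiply $\mathrm P\mathbf g$ by the same number $1-b=p+O(q^4)$. Hence
$$T_1=2q^2(1+O(q^2)),\qquad T_2=\frac{T_1^2}{T_0}(1+O(q^4)).$$
The same cases of (2.1) occur, and
$$B-1=\frac2{T_1}\big[1+(1-X)q^2+O(q^4)\big].$$
The long step multiplies $\|\bar{\mathbf g}\|$ by $1-B\alpha+O(q^4)=1-2Xq^2+O(q^4)$. Therefore $T_3=(4/T_0)[1+(1+X)q^2+O(q^4)]^2$, which gives (2.7). ∎

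Put $S=q^{-2}$, which equals the long step up to $O(1)$. Its leading changes cancel over two cycles.

**Lemma 2.5.** *In Lemma 2.4, write $\alpha'/\alpha=1+\Delta$. In case (A), assume also that $\Delta=O(q)$. For small $|q|$, a second cycle follows, and*

$$S''-S=\begin{cases}\dfrac{16}9(1-2Y-2Y^2)+\dfrac{4Y\Delta}{3q}+O(q)&\text{in case (A)},\\[2mm] \dfrac{16}9(1-X^2)+O(q)&\text{in case (B)}.\end{cases}\tag{2.9}$$

*Proof.* Lemma 2.4 applies again with $2\Lambda$ in place of $\Lambda$. In case (A), expanding $S'=S(1-\xi)^{-2}$ gives
$$S'-S=\frac{4(1-Y)}{3q}+\frac43(1-Y)^2-\frac83Y+O(q).$$
Since $Y'=Y(1+\Delta)(1-\xi)^{-6}$,
$$\frac{1-Y}q+\frac{1-Y'}{q'}=-\frac23(1-Y)(1-7Y)+\frac{Y\Delta}q+O(q).$$
Adding the increments of the two cycles proves the first formula.

In case (B), we have $\Delta=O(q^2)$ and $X'=X(1+\Delta)(1-\xi)^{-4}$. The corresponding identities are
$$S'-S=\frac{4(1+X)}{3q}+\frac43(1+X)^2+O(q),$$
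$$\frac{1+X}q+\frac{1+X'}{q'}=-\frac23(1+X)(1+5X)+O(q).$$
They give the second formula. ∎

Let $\mathcal Q(L,\tau,K)$ be the class of problems (1.1), in any dimension, with the following properties:

- the largest eigenvalue is $L$, with any multiplicity, and all others lie in $[\ell,K\ell]$;
- $\|\mathrm P\mathbf g^0\|=\tau\|\bar{\mathbf g}^0\|$;
- $\mathbf g^0$ is not orthogonal to the eigenspace of $\ell$.

Every planar problem in which $\mathbf g^0$ is nonzero and not an eigenvector belongs to such a class, with $K=1$.

**Theorem 2.6.** *Let $\theta=2/3$ and $\mu\in[0,1)$. Define*

$$(\nu,C_\mu)=\begin{cases}\Big(\dfrac23,\ \dfrac1{3(1-\mu)}\Big(\dfrac{\sqrt3-1}\mu\Big)^{1/3}\Big),&\mu>0,\\[2mm] \Big(\dfrac12,\ \dfrac{\sqrt2}3\Big),&\mu=0.\end{cases}$$

*For almost every $(L,\tau)\in(0,\infty)^2$ and every $K\ge1$, the following hold on $\mathcal Q(L,\tau,K)$.*

*(a) There are $C$ and $\kappa_0$, depending only on $\mu,L,\tau,K$, such that for all $\kappa\ge\kappa_0$ and $k\ge0$,*
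$$C^{-1}\exp(-Ck\kappa^{-\nu})\le\frac{\|\mathbf g^k\|}{\|\mathbf g^0\|}\le C\exp(-k\kappa^{-\nu}/C).$$

*(b) The lower and upper limits of $-k^{-1}\log\|\mathbf g^k\|$ as $k\to\infty$ are both $(C_\mu+o(1))\kappa^{-\nu}$. Here $o(1)\to0$ as $\kappa\to\infty$, uniformly over the class.*

*Proof.* Assume that $(z_0,\hat b_0)=(1/(\sigma\tau^2),\sigma L)$ is regular. Take any sequence of problems in the class with $\kappa\to\infty$. It suffices to prove both assertions along a subsequence, with one constant $C$, because a failure of uniformity would give a sequence with no such subsequence.

By a diagonal argument, we may assume that the case of (2.1) used at each fixed iteration is eventually constant along the sequence. By (2.4), the runs then converge to a flat orbit on every finite horizon.

Let $S_{\min}$ be a large constant, depending only on $\mu$ and $K$. By Lemma 2.3, the flat orbit has a reset $k_0$ with $S>S_{\min}$. The same holds for the true runs when $\kappa$ is large, and their values of $S$ at $k_0$ stay bounded. Up to time $k_0$, the values of $T$ stay bounded and the multipliers of the components of $\bar{\mathbf g}$ tend to $1$.

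Define
$$S_*(\alpha)=\begin{cases}\big((\sqrt3-1)/(\mu\alpha)\big)^{1/3},&\mu>0,\\ (2/\alpha)^{1/2},&\mu=0,\end{cases}\qquad \Sigma=S_*(1/\kappa).$$
These are the values of $S$ at which $1-2Y-2Y^2$ and $1-X^2$ vanish. Since $1/\kappa\le\alpha\le K/\kappa$, we have $\Sigma/K\le S_*(\alpha)\le\Sigma$.

While $S_{\min}\le S\le3\Sigma$, we have $\bar a=O(q^6)$ if $\mu>0$, and $\bar a=O(q^4)$ if $\mu=0$. So Lemmas 2.4 and 2.5 apply, with $\Delta=O(q^2)$. The values at iterations $k_0+6j$ satisfy

$$S_{j+1}=S_j+\tfrac{16}9\,\Phi\big(S_j/S_*(\alpha_j)\big)+O(S_j^{-1/2}),\tag{2.10}$$

where $\Phi$ is a polynomial, strictly decreasing on $[0,\infty)$, with $\Phi(1)=0$.

For large $S_{\min}$, the increments in (2.10) are bounded. They exceed a positive constant when $S_j\le\Sigma/(2K)$, and they are negative when $S_j\ge2\Sigma$. Thus, for large $\kappa$, the sequence stays in $[S_{\min},3\Sigma]$ forever. After $O(\Sigma)$ cycles it also stays above $\Sigma/(3K)$.

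From time $k_0$ on, $T\le3$, so $\|\mathbf g\|$ and $\|\bar{\mathbf g}\|$ are comparable. Since $\Sigma/\kappa\to0$, a cycle multiplies the component $g_i$ of $\bar{\mathbf g}$ by

$$\exp\big[-(1+o(1))\,\sigma^{-1}a_i(2b+B)\big].\tag{2.11}$$

The ratio $\Sigma/\kappa$ is a constant multiple of $\kappa^{-\nu}$. The first $O(\Sigma)$ cycles affect the bounds only by a constant factor, because $\Sigma^2/\kappa=O(1)$. This proves (a).

For large $\kappa$ and $k\ge k_0$, the multiplier of $g_i$ in (2.3) lies in $(0,1)$. Its derivative in $a_i$, with $b$ and $c$ held fixed, is at most $-1/4$. The components with $a_i>1/\kappa$ therefore decay geometrically relative to the nonzero component at $\ell$. Hence $\alpha_j\to1/\kappa$.

Fix a small $\gamma>0$, and take $\kappa$ and then $j$ large. The increments in (2.10) exceed a positive constant below $(1-\gamma)\Sigma$, and they are less than a negative constant above $(1+\gamma)\Sigma$. So eventually $|S_j/\Sigma-1|\le2\gamma$. By (2.11), both limits in (b) equal
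$$(1+o(1))\frac{\Sigma}{3\sigma\kappa}=(C_\mu+o(1))\kappa^{-\nu}.\qquad∎$$

**Remark 2.7.** The proof shows why inertia is harmful here. Just before the long step, $T\approx2/S^2$ is very small, so the small eigenvalues change $w$ by about $\mu\alpha S^2/2$. This competes with the term $T_1/2\approx1/S$ in (2.5) once $S$ has order $\kappa^{1/3}$. Without inertia, the perturbation has order $\alpha S$, and the long step grows to order $\kappa^{1/2}$.

## 3. Loss of Acceleration

Theorem 2.6 uses both the value $\theta=2/3$ and the absence of intermediate eigenvalues. We show that neither assumption can be dropped. In each case it is enough to bound the step sizes. Indeed, by (2.3) and $c\ge0$, each iteration multiplies the component at $\ell$ by at least $1-\beta_k\ell$. Steps bounded by $C/L$ therefore force order $\kappa$ iterations per digit, which matches Remark 2.2.

### 3.1. Detuned Backtracking Factor

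When $\theta\ne2/3$, the flat model has an attracting orbit that avoids the pole of the long step.

**Theorem 3.1.** *Let $\mu\in[0,1)$, and let $\theta\ne2/3$ be sufficiently close to $2/3$. There are a nonempty open interval $J$ and constants $C,\epsilon_0>0$ with the following property. If*
$$\sigma L>2,\qquad \bar a<\epsilon_0,\qquad \|\mathrm P\mathbf g^0\|/\|\bar{\mathbf g}^0\|\in J,$$
*then $\beta_k\le C/L$ for all $k$.*

*Proof.* Define $\omega\neq0$ by $2e^{3\omega}=\theta/(1-\theta)$, and write $T=2e^{3(\omega+\zeta)}$ at a reset. In (2.5), $T_1=4\theta(1-\theta)\sinh^2(3\zeta/2)$. For small $\omega$ and small $\zeta\ne0$, the flat model therefore performs a cycle with strict comparisons. Its return map is
$$\psi(\zeta)=-\zeta-2\omega+h_\theta(\zeta),\qquad h_\theta(\zeta)=\tfrac23\log\Big(1+2\theta(1-\theta)\sinh^2\tfrac{3\zeta}2\Big).$$
The function $h_\theta$ is even, and $0<h_\theta'(\zeta)<1$ for small $\zeta>0$.

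If $\omega<0$, there is a fixed point $\zeta_*=-\omega+O(\omega^2)>0$, with multiplier $-1+h_\theta'(\zeta_*)\in(-1,0)$. If $\omega>0$, let $\zeta_*>0$ solve $h_\theta(\zeta_*)=2\omega$. Then $\{\zeta_*,-\zeta_*\}$ has period two, with multiplier $1-h_\theta'(\zeta_*)^2\in(0,1)$.

In both cases, $\psi^2$ maps a small compact interval around $\zeta_*$ into its interior. Neither this interval nor its image under $\psi$ contains $0$. By the uniform convergence to (2.4), six true iterations also map the interval into itself when $\bar a$ is small, and their scaled steps are uniformly bounded. Finally, iteration 0 is a reset, because $\hat b_0=\sigma L>2>E_0$. Take for $J$ the ratios that correspond to the interior of the interval. ∎

### 3.2. Intermediate Eigenvalue

We return to $\theta=2/3$ and add an eigenvalue $\lambda_2$ with $\ell\ll\lambda_2\ll L$. A step longer than about $2/\lambda_2$ amplifies the corresponding component. This raises $\alpha$, which shortens the following long steps. To show that the resulting oscillation stays bounded, we use a discrete form of the classical averaging argument for perturbed Hamiltonian systems [14, Chapter 4].

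**Lemma 3.2.** *Let $\mathcal H$ be smooth, strictly convex and coercive on $\mathbb R^2$. Let $\mathcal D=\{\mathcal H\le R\}$ with $R>\min\mathcal H$, and let $\mathcal X=(-\partial_2\mathcal H,\partial_1\mathcal H)$. Suppose that the maps $\mathcal G_\delta$ are smooth near $\mathcal D$, jointly in the point and in $\delta$, and that*
$$\mathcal G_\delta=\mathrm{Id}+\delta\mathcal X+O(\delta^2),\qquad \det\nabla\mathcal G_\delta=1+\delta^2\Gamma+O(\delta^3),\qquad \iint_{\mathcal D}\Gamma<0.$$
*Then for each small $\delta>0$ there is an $N\ge1$ with $\mathcal G_\delta^N(\mathcal D)\subset\operatorname{int}\mathcal D$. The intermediate iterates satisfy $\mathcal H\le R+O(\delta)$.*

*Proof.* Let $\mathcal X_2$ be the coefficient of $\delta^2$ in $\mathcal G_\delta$, and put $\mathcal Z=\mathcal X_2-\frac12(\nabla\mathcal X)\mathcal X$. Then $\mathcal G_\delta$ agrees with the time-$\delta$ flow of $\mathcal X+\delta\mathcal Z$ up to $O(\delta^3)$ in $C^1$. Liouville's formula gives $\operatorname{div}\mathcal Z=\Gamma$. Also,
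$$\mathcal H\circ\mathcal G_\delta-\mathcal H=\delta^2\,\nabla\mathcal H\cdot\mathcal Z+O(\delta^3).$$

The boundary of $\mathcal D$ is a closed orbit of $\mathcal X$, of some period $\Theta$. Take $N=\lfloor\Theta/\delta\rfloor$. During $N$ iterations, $\mathcal H$ changes by at most $C\delta$. This settles the starting points with $\mathcal H<R-C\delta$.

The remaining points of $\mathcal D$ lie within $O(\delta)$ of the boundary. By the error bound for Euler's method, their iterates follow one revolution of the boundary within $O(\delta)$. The total change of $\mathcal H$ is therefore
$$\delta\int_0^\Theta\nabla\mathcal H\cdot\mathcal Z\,dt+O(\delta^2)=\delta\iint_{\mathcal D}\Gamma+O(\delta^2)<0.$$
The equality uses $\|\mathcal X\|=\|\nabla\mathcal H\|$ and the divergence theorem. ∎

**Theorem 3.3.** *Let $\theta=2/3$ and $0<\mu<1$. There are a nonempty open interval $J$ with closure in $(0,1)$, a nonempty bounded open set $W\subset(0,\infty)^2$, and $\epsilon_0>0$, all depending only on $\mu$, with the following property. Let $n\ge3$, and let the eigenvalues be $L>\lambda_2>\lambda_3\ge\dots\ge\lambda_n=\ell$. Suppose that*
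$$\sigma L>2,\qquad \frac{\lambda_2}L\in J,\qquad \frac{\lambda_3}L<\epsilon_0,\qquad \frac{(|g_1^0|,|g_2^0|)}{\|(g_3^0,\dots,g_n^0)\|}\in W.$$
*Then, for all $k$,*
$$\beta_k\le3/\lambda_2,\qquad |g_n^k|\ge(1-3\ell/\lambda_2)^k|g_n^0|.$$

*Proof.* We first study (2.2)–(2.3) when the $a_i$ take only the values $a=2\sigma\delta^2$ and $0$.

**Step 1: one cycle.** The state at a reset is $(q,\alpha)$. Introduce coordinates $(u,A)$ by
$$q=\delta e^{-u/2},\qquad \alpha=\frac2\mu\delta^6e^A,\qquad\text{so that}\quad Y=e^{A+3u}.$$
Let $|u|\le1/2$, let $A$ range over a compact interval, and let $|\delta|$ be small. Case (A) of Lemma 2.4 applies. Since $q$ changes sign, we use $-\delta$ in the coordinates at the next reset. Call the resulting map $F_\delta:(u,A)\mapsto(u',A')$. From $u'=u-2\log(1-\xi)$ and (2.7),

$$u'=u+\Psi(q,Y)+O(\delta^3),\qquad \Psi=\tfrac43(1-Y)q+\tfrac49(1-8Y+Y^2)q^2.\tag{3.1}$$

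Each short step multiplies the component at $a$ by $1-2\delta^2+O(\delta^3)$. By (2.8) and $c=\mu+O(q^2)$, the long step multiplies it by
$$1-2e^u-\delta^2\big(\tfrac52-4\mu\sigma e^u\big)+O(\delta^4).$$
Over the cycle, $\|\bar{\mathbf g}\|^2$ changes by a factor $1+O(\delta^4)$. Hence, for an analytic function $\varphi$ of $u$ alone,

$$A'=A+2\log(2e^u-1)+\delta^2\varphi(u)+O(\delta^3).\tag{3.2}$$

These expansions may be differentiated. Following the three iterations in (2.2)–(2.3), the quantities $\alpha/\delta^6$, $T_1/\delta^2$, $T_2/\delta^4$, $\delta^2B$ and $q'/\delta$ extend analytically to $\delta=0$, with nonzero values there. So $F_\delta$ is jointly analytic in $(u,A,\delta)$, and each remainder is $\delta^3$ times an analytic function.

**Step 2: two cycles.** Put
$$y=e^A,\qquad U=u/\delta,\qquad V=U+\tfrac23(1-y).$$
Let $\mathcal G_\delta$ be $F_{-\delta}\circ F_\delta$ in the coordinates $(V,A)$, on a fixed bounded set. By (3.1) and (3.2),

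$$u'/\delta=U+\tfrac43(1-y)+O(\delta),\qquad A'=A+4\delta U+O(\delta^2).\tag{3.3}$$

Thus $\mathcal G_\delta$ extends analytically to $\delta=0$, and $A''=A+8\delta V+O(\delta^2)$. Apply (2.9) with $S=e^u/\delta^2$ and $\Delta=4\delta U+O(\delta^2)$ to obtain
$$U''-U=\delta\big[\tfrac{16}9(1-2y-2y^2)+\tfrac{16}3yU\big]+O(\delta^2).$$
It follows that $V''=V+\frac{16}9\delta(1-4y)+O(\delta^2)$. This is the first hypothesis of Lemma 3.2, with
$$\mathcal H(V,A)=4V^2+\tfrac{16}9(4e^A-A).$$

**Step 3: the Jacobian.** On functions of $(q,Y)$ we have $\partial_A=Y\partial_Y$ and $\partial_u=-\frac12q\partial_q+3Y\partial_Y$. For $u=O(\delta)$, (3.2) gives $\partial_uA'=4-4u+O(\delta^2)$ and $\partial_AA'=1+O(\delta^3)$. Therefore

$$\begin{aligned}\det\nabla F_\delta&=1-\tfrac12q\Psi_q-(1-4u)Y\Psi_Y+O(\delta^3)\\ &=1+\delta\big(2y-\tfrac23\big)+\delta^2\big[\tfrac13(1-y)U-\tfrac49(1-16y+3y^2)\big]+O(\delta^3).\end{aligned}$$

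For the second cycle, (3.3) shows that we must replace $\delta$, $y$, $U$ by $-\delta$, $y(1+4\delta U)$, $-U-\frac43(1-y)$, to the required order. The change of coordinates to $(V,A)$ has constant Jacobian determinant. Multiplying the two determinants gives $\det\nabla\mathcal G_\delta=1+\delta^2\Gamma+O(\delta^3)$, where

$$\begin{aligned}\Gamma&=-8yU-\big(2y-\tfrac23\big)^2-\tfrac49(1-y)^2-\tfrac89(1-16y+3y^2)\\ &=-8yV-\tfrac{16}9(1-13y+7y^2).\end{aligned}$$

On $\mathcal D=\{\mathcal H\le R\}$, the term $yV$ integrates to zero by symmetry. Moreover, $1-13y+7y^2\ge y^2-7$. The area of $\mathcal D$ is $O(R^{3/2})$, since $|V|\le\sqrt R$ and $|A|\le R$ there.

For $R\ge32$, the set $\mathcal D$ contains all points with $|V|\le\sqrt R/4$ and $R/32\le y\le R/16$. So $\iint_{\mathcal D}y^2\,dV\,dA$ is at least a constant times $R^{5/2}$. Hence $\iint_{\mathcal D}\Gamma<0$ for large $R$.

Fix such an $R$, and then fix a small $\delta>0$. By Lemma 3.2, a block of $6N$ iterations maps $\mathcal D$ into its interior. All comparisons in the block are strict, and all its steps satisfy $aL\beta\le2+O(\delta)<3$.

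**Step 4: perturbation.** With $\delta$ fixed, regard $\mathcal D$ as a compact set of pairs $(T,\pi)$, where $\pi=g_2^2/\|\bar{\mathbf g}\|^2$. In the model above, $\pi=\alpha/a$.

Now let $\lambda_2/L$ be close to $a$ and let $\lambda_3/L$ be small. By (2.2)–(2.3), the evolution of $(T,\pi)$ over $6N$ iterations is close to that of the model. This is uniform on $\mathcal D$, in $n$, and in the relative sizes of $g_3,\dots,g_n$. So the true iteration also maps $\mathcal D$ into itself, with $\lambda_2\beta_k\le3$.

Iteration 0 is a reset because $\sigma L>2>E_0$. Let $W$ be the set of ratios that corresponds to $\operatorname{int}\mathcal D$, and decrease $\epsilon_0$ so that $3\ell<\lambda_2$. Induction over blocks proves the step bound, and the bound on $g_n^k$ follows. ∎

**Remark 3.4.** Take $n=3$, and fix admissible $L$ and $\lambda_2$. For a large horizon $k$, choose $\ell=\lambda_2/(6k)$. Then $|g_3^k|\ge|g_3^0|/2$. Since $f(\mathbf x^k)-f(\mathbf x^*)\ge(g_3^k)^2/(2\ell)$ and $\|\mathbf x^0-\mathbf x^*\|\le\|\mathbf g^0\|/\ell$,
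$$f(\mathbf x^k)-f(\mathbf x^*)\ge\frac{(g_3^0)^2}{\|\mathbf g^0\|^2}\cdot\frac{\lambda_2\|\mathbf x^0-\mathbf x^*\|^2}{48k}\ge c_0\frac{L\|\mathbf x^0-\mathbf x^*\|^2}k,$$
where $c_0>0$ depends only on $\mu$. With half the constant, the bound holds for all $\lambda_2/(12k)<\ell<\lambda_2/(6k)$, and hence on an open set of problems. A standard Gaussian $\mathbf g^0$ satisfies the hypothesis with a positive probability that does not depend on $k$.

## 4. Conclusions

On generic two-scale quadratics, the published version of AIM improves on the order $\kappa$ of steepest descent. The improvement comes from a resonance in its step size rule. The inertial term weakens it, raising the cost per digit from order $\kappa^{1/2}$ to order $\kappa^{2/3}$. A small change of the backtracking factor, or one suitably placed intermediate eigenvalue, restores order $\kappa$ on an open set.

These results are asymptotic in $\kappa$ and concern particular spectra, so they do not contradict the experiments in [1]. Two questions remain open. The first is the typical rate when the spectrum fills an interval. The second is whether a varying weight $\mu_k$ can preserve the order $\kappa^{1/2}$ while also controlling intermediate eigenvalues.
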